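# Regression with reject option under overfitting and application to kernel interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug-in predictor with reject option of Denis, Hebiri and Zaoui abstains where the local average of the squared training residuals is largest. It uses only ranks, so it might survive overfitting, which makes the residuals too small. We determine whether it does. With nearest neighbors it does. With overfitted Matérn kernel regression, it thresholds the conditional variance $\sigma^2$ multiplied by a strictly increasing function of the design density $\mu$. For interpolation with smoothness $\nu$ in dimension $d>4\min(\nu,1)$, the thresholded function is exactly $\sigma^2\mu^{4\nu/d}$. The rule thus recovers the optimal rejection region under a uniform design, despite a zero training error, and selects the worst possible region under other designs. For $\nu<1$ we exhibit a phase transition at $d=4\nu$: below it, a stable random factor appears and the rule fails even under a uniform design.

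## 1 Introduction

A regression method that may abstain on a fraction $\varepsilon$ of its inputs should do so where the conditional variance is largest. Denis, Hebiri and Zaoui [6] proved this and derived a procedure that can be placed on top of any estimator $\hat f$. It regresses the squared training residuals on the features and rejects the inputs with the highest fitted values. Their guarantees require consistent estimators of both the regression function and the variance. Yet many estimators in current use fit part or all of the noise, and their residuals underestimate the variance.

This is not necessarily fatal. Since the rejection *rate* is fixed, multiplying all residuals by the same number, however small, changes no decision. So we ask: **where does the plug-in rule abstain when $\hat f$ overfits?**

Section 2 recalls the procedure and shows that overfitted nearest neighbors leave its rejection region asymptotically optimal. Section 3 identifies the limiting region for kernel ridge regression with a small or zero ridge. The rule is drawn towards rejecting the inputs around which it has the *most* data, and its error may increase with every additional rejection. Section 4 treats interpolation in low dimension, where the limit is random, and shows that leave-one-out residuals remove the distortion. Section 5 gives closed-form examples.

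Later theory for regression with reject option [4, 10, 18] concerns other rejection rules or other losses. The classical analysis of residual-based variance estimation [7] uses a consistent first stage. It is well known that training residuals are biased downwards, and corrections by degrees of freedom [14] or by leave-one-out [3] are available. To our knowledge, the limit of the uncorrected local residuals and the ranking it induces had not been determined. Overfitted kernel regression in fixed dimension is known to be inconsistent [2, 9, 12], but these lower bounds on the global risk do not describe the residuals locally. Rescaled vanishing residuals also appear in cross-validation for high-dimensional ridgeless regression [11], again to estimate a global risk.

## 2 Plug-in $\varepsilon$-predictors under overfitting

### 2.1 Framework

We work in the Gaussian model of [6].

**Assumption 1.** The feature $X$ has a continuous positive density $\mu$ on $\mathcal C=[0,1]^d$, and $Y=f^*(X)+\sigma(X)\xi$. Here $\xi\sim\mathcal N(0,1)$ is independent of $X$, the functions $f^*$ and $\sigma$ are continuous, and $\sigma>0$.

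A labeled sample $(X_i,Y_i)_{i\le n}$ produces an estimator $\hat f$ and residuals $w_1,\dots,w_n$. Let $\mathcal N(x)$ index the $k$ nearest neighbors of $x$ in this sample. Given an independent unlabeled sample $X_{n+1},\dots,X_{n+N}$, set
$$\hat V(x)=\frac1k\sum_{i\in\mathcal N(x)}w_i^2,\qquad \hat F(y)=\frac1N\sum_{j=1}^N\mathbf 1\{\hat V(X_{n+j})\le y\}.$$
For $\varepsilon\in(0,1)$, the *plug-in $\varepsilon$-predictor* $\hat\Gamma_\varepsilon$ accepts $x$, and outputs $\hat f(x)$, when $\hat F(\hat V(x))\le1-\varepsilon$. Its error is
$$\mathrm{Err}(\hat\Gamma_\varepsilon)=\mathbb E\big[(Y-\hat f(X))^2\mid X\text{ is accepted}\big],$$
where the expectation includes both samples. All limits are taken as $n\to\infty$, with $k\to\infty$, $k/n\to0$ and $N\to\infty$.

Let $V$ be a function such that $V(X)$ has a continuous distribution function $F_V$. Put $\mathcal A_\varepsilon(V)=\{x:F_V(V(x))\le1-\varepsilon\}$. We say that the rule *asymptotically thresholds* $V$ if, for every $\varepsilon$,
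$$\mathbb P\big(\{X\text{ is accepted}\}\,\triangle\,\{X\in\mathcal A_\varepsilon(V)\}\big)\to0 .$$
Continuity of $F_V$ is assumed whenever this expression is used. The optimal predictor of [6] accepts on $\mathcal A_\varepsilon(\sigma^2)$.

### 2.2 Nearest neighbors

**Proposition 1.** *Grant Assumption 1. Let $\hat f$ be the $k_0$NN estimator with $k_0\ge2$ fixed, and let $w_i=Y_i-\hat f(X_i)$. Then $\hat V(X)\to(1-1/k_0)\sigma^2(X)$ in probability, and the rule asymptotically thresholds $\sigma^2$.*

Neither $\hat f$ nor $\hat V$ is consistent here, but the rejection region is. The reason is that nearest neighbors overfit by the same amount everywhere.

## 3 Overfitted kernel regression

### 3.1 Assumptions

Fix $\nu>0$, and set $s=\nu+d/2$ and $\theta=2\nu/d$. The Matérn kernel is
$$K(x)=\int_{\mathbb R^d}e^{\mathrm i\omega\cdot x}(1+|\omega|^2)^{-s}\,d\omega .$$
Its reproducing kernel Hilbert space is $H^s(\mathbb R^d)$, and $\nu=1/2$ gives the Laplace kernel. With $\mathbf K=(K(X_i-X_j))_{i,j\le n}$ and a ridge $\tau_n\ge0$, let
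$$\hat f=\sum_{i=1}^n\alpha_iK(\cdot-X_i),\qquad \alpha=(\mathbf K+\tau_n I)^{-1}\mathbf Y .$$
The training residuals equal $\tau_n\alpha_i$. For every $\tau_n>0$, the rule built on them is therefore *identical* to the rule built on $w_i=\alpha_i$. We use this second form, which extends to interpolation, $\tau_n=0$.

**Assumption 2.** The function $f^*$ is the restriction of an element of $H^s(\mathbb R^d)$.

**Assumption 3 (Overfitting).** We have $t_n:=n^\theta\tau_n\to t\in[0,\infty)$, and either $t>0$ or $d>4\min(\nu,1)$.

Assumption 2 rules out misspecification as a cause of what follows. The range $\tau_n=O(n^{-\theta})$ is the overfitting range studied in [9]. When $d\ge5$, Assumption 3 allows every $\nu$ and every $t$.

### 3.2 Limit of the rejection region

**Theorem 1.** *There is a positive function $\Phi$, depending only on $(d,\nu)$, such that under Assumptions 1–3,*
$$n^{-2\theta}\,\hat V(X)\longrightarrow V_t(X):=\sigma^2(X)\,\mu(X)^{2\theta}\,\Phi\big(t\mu(X)^\theta\big)$$
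*in probability, and the rule asymptotically thresholds $V_t$. The factor $u\mapsto u^{2\theta}\Phi(tu^\theta)$ is continuous and strictly increasing. In particular, when $t=0$ the rule asymptotically thresholds*
$$\sigma^2\mu^{4\nu/d}.$$

The kernel fits the noise more easily where the data are sparse, and the rule reads this as a small variance. The exponent is the one suggested by a change of scale. The work lies in showing that the coefficients $\alpha_i$ are local quantities with enough moments, although $\mathbf K$ is dense and nearly singular.

### 3.3 Consequences for the error

The following auxiliary result converts regions into errors.

**Proposition 2.** *There is a function $\Psi\ge1$, depending only on $(d,\nu)$ and strictly decreasing on $(0,\infty)$, with the following property. Under Assumptions 1–3, any rule that outputs $\hat f$ and asymptotically thresholds a function $V$ has limiting error*
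$$\mathbb E\big[\sigma^2(X)\,\Psi(t\mu(X)^\theta)\mid X\in\mathcal A_\varepsilon(V)\big]<\infty .$$

Call a region of probability $1-\varepsilon$ *best* or *worst* if it minimizes or maximizes this conditional expectation. Combining the two results gives the following.

**Corollary 1.** *Grant Assumptions 1–3. In points 2 and 3, assume that $\mu(X)$ has no atom.*

1. *If $\mu$ is uniform, the rule asymptotically thresholds $\sigma^2$, even when $\hat f$ interpolates.*
2. *If $t>0$ and $\sigma$ is constant, the rule asymptotically rejects the fraction $\varepsilon$ of inputs with the highest density.*
3. *If $t=0$ and $\sigma^2\propto\mu^{-\gamma}$ with $0<\gamma<4\nu/d$, the rule asymptotically rejects the fraction $\varepsilon$ of inputs with the lowest variance.*

*In points 2 and 3, the limiting acceptance region is the worst one for every $\varepsilon$, and the limiting error is strictly increasing in $\varepsilon$.*

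For the optimal predictor, the error decreases with $\varepsilon$ [6, Propositions 1 and 2]. A curve that fails to decrease is reported in [6] for support vector machines, and is tentatively attributed to poor variance estimation. Corollary 1 concerns a different estimator and a different mechanism, which persists for every admissible $k$ and any amount of unlabeled data.

## 4 Application to interpolation in low dimension

### 4.1 A phase transition

In low dimension, a few very close pairs of training points dominate $\hat V(x)$, however large $k$ is.

**Theorem 2.** *Grant Assumptions 1 and 2. Let $\tau_n=0$, $\nu<1$ and $2\nu\le d\le4\nu$. Set $\beta=d/(4\nu)$ and $V=\sigma^2\mu^{4\nu/d}$. There is a constant $c=c(d,\nu)>0$ such that the following holds.*

1. *If $d=4\nu$, then $n^{-2\theta}\hat V(X)/\log k\to cV(X)$ in probability, and the rule asymptotically thresholds $V$.*
2. *If $d<4\nu$, then*
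$$\big(X,\;n^{-2\theta}k^{1-1/\beta}\,\hat V(X)\big)\longrightarrow\big(X,\;cV(X)S\big)$$
*in distribution, where $S$ is independent of $X$ and $\mathbb Ee^{-zS}=e^{-z^\beta}$. If $q_\varepsilon$ is the $(1-\varepsilon)$-quantile of $V(X)S$, then for every Borel set $\mathcal A\subset\mathcal C$,*
$$\mathbb P(X\in\mathcal A,\ X\text{ is accepted})\longrightarrow\int_{\mathcal A}\mathbb P\big(V(x)S\le q_\varepsilon\big)\,\mu(x)\,dx .$$

The stable variable $S$ has a positive density on $(0,\infty)$. In point 2, the limiting acceptance probability is therefore strictly between $0$ and $1$ everywhere. The rule misses the optimal region even under a uniform design.

### 4.2 Leave-one-out residuals

The remedy proposed in [3] for variance estimation uses the leave-one-out residuals $w_i=\alpha_i/[(\mathbf K+\tau_nI)^{-1}]_{ii}$. Our analysis shows that it removes both the distortion and the stable factor.

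**Proposition 3.** *Grant Assumptions 1 and 2. Suppose that Assumption 3 holds, or that $\tau_n=0$, $\nu<1$ and $d>2\nu$. Then the conclusion of Proposition 2 holds. With leave-one-out residuals, $\hat V(X)\to\sigma^2(X)\Psi(t\mu(X)^\theta)$ in probability, and the rule asymptotically thresholds this function. Its limiting region is thus the best one, and equals $\mathcal A_\varepsilon(\sigma^2)$ when $t=0$.*

## 5 Examples

**Laplace interpolation.** Theorems 1 and 2 cover every dimension. For $d\ge2$, the rule asymptotically thresholds $\sigma^2\mu^{2/d}$. For $d=1$, the variable $S$ is distributed as a multiple of $\xi^{-2}$. The limiting acceptance probability at $x$ is then $\mathbb P(|\xi|\ge c_\varepsilon\,\sigma(x)\mu(x))$, where $c_\varepsilon$ is fixed by the rejection rate.

**A reversed curve.** Take $d=5$, $\nu=5/2$, $t=0$, $\mu(x)\propto4^{x_1}$ and $\sigma^2(x)=4^{-x_1}$. Then $\sigma^{-2}(X)$ is uniform on $[1,4]$. The table gives the limit of $\mathrm{Err}/\Psi(0)$, with $p=1-\varepsilon$.

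| Residuals | Formula | $p=1$ | $0.8$ | $0.5$ | $0.2$ |
|---|---|---|---|---|---|
| Training | $\log(1+3p)/(3p)$ | 0.46 | 0.51 | 0.61 | 0.78 |
| Leave-one-out | $-\log(1-3p/4)/(3p)$ | 0.46 | 0.38 | 0.31 | 0.27 |

## 6 Conclusion

Fixing the rejection rate protects the plug-in rule against overfitting that is equally strong everywhere. Kernel regression overfits unevenly, and we computed the resulting rejection region. We did not treat interpolation when $\nu\ge1$ and $d\le4$, or when $d=1$ and $1/2<\nu<1$. Positive ridges with $t_n\to0$ also remain open when $d\le4\min(\nu,1)$.

## Broader impact

Abstention is often meant to send unusual cases to a human. An overfitted kernel model can do the opposite and keep the poorly represented inputs for automatic treatment. Its rejection rate is asymptotically correct, so monitoring that rate will not reveal the problem.

## References

[1] C. Bordenave. Eigenvalues of Euclidean random matrices. *Random Structures Algorithms*, 33, 2008.

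[2] S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

[3] G. Cawley, N. Talbot, R. Foxall, S. Dorling, D. Mandic. Heteroscedastic kernel ridge regression. *Neurocomputing*, 57, 2004.

[4] X. Cheng, Y. Cao, H. Wang, H. Wei, B. An, L. Feng. Regression with cost-based rejection. arXiv:2311.04550, 2023.

[5] L. Decreusefond, M. Schulte, C. Thäle. Functional Poisson approximation in Kantorovich–Rubinstein distance with applications to U-statistics and stochastic geometry. *Ann. Probab.*, 44, 2016.

[6] C. Denis, M. Hebiri, A. Zaoui. Regression with reject option and application to $k$NN. arXiv:2006.16597, 2020.

[7] J. Fan, Q. Yao. Efficient estimation of conditional variance functions in stochastic regression. *Biometrika*, 85, 1998.

[8] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

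[9] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

[10] F. Noskov, A. Fishkov, M. Panov. Selective nonparametric regression via testing. arXiv:2309.16412, 2023.

[11] P. Patil, Y. Wei, A. Rinaldo, R. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS*, 2021.

[12] A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

[13] S. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.

[14] D. Ruppert, M. Wand, U. Holst, O. Hössjer. Local polynomial variance-function estimation. *Technometrics*, 39, 1997.

[15] B. Silverman, T. Brown. Short distances, flat triangles and Poisson limits. *J. Appl. Probab.*, 15, 1978.

[16] E. Stein, G. Weiss. Interpolation of operators with change of measures. *Trans. Amer. Math. Soc.*, 87, 1958.

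[17] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[18] A. Zaoui, C. Dombry. Distributional regression with reject option. arXiv:2503.23782, 2025.

---

# Supplementary material

Section A proves Proposition 1. Section B gives three estimates on the kernel matrix. Section C derives Theorem 1 and Propositions 2 and 3 from them, and Section D proves Theorem 2. Section E collects general tools. By Lemma 6 there, all statements about acceptance follow from the corresponding statements about $\hat V$. Constants $c,C$ never depend on $n$.

## A Proof of Proposition 1

Let $\zeta_i$ be $\xi_i$ minus the average of the $\xi_j$ over the $k_0$ nearest neighbors of $X_i$, which include $X_i$. Uniform continuity of $f^*$ and $\sigma$ gives $\mathbb E(w_1-\sigma(X_1)\zeta_1)^2\to0$. By Lemma 5, we may replace $w_i$ with $\sigma(X_i)\zeta_i$.

Given the design, $\zeta_i\sim\mathcal N(0,1-1/k_0)$. A point is among the $k_0$ nearest neighbors of at most $Ck_0$ others [8, Corollary 6.1], so each $\zeta_i$ is independent of all but $Ck_0^2$ others. The average of $\zeta_i^2$ over $\mathcal N(X)$ thus has mean $1-1/k_0$ and variance $O(1/k)$. Finally, $\sigma(X_i)\to\sigma(X)$ in probability, uniformly over $i\in\mathcal N(X)$. ∎

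## B Estimates on the kernel matrix

Set $Z_i=n^{1/d}X_i$, $r_{ij}=|Z_i-Z_j|$ and $\rho_i=\min(1,\min_{j\ne i}r_{ij})$. The density of $Z_i$ on $n^{1/d}\mathcal C$ lies between $c/n$ and $C/n$. The matrix $B=n^\theta\mathbf K$ has entries
$$B_{ij}=\int e^{\mathrm i\omega\cdot(Z_i-Z_j)}S_n(\omega)\,d\omega,\qquad S_n(\omega)=(n^{-2/d}+|\omega|^2)^{-s}\le|\omega|^{-2s}.$$
Write
$$A=B^{-1},\qquad R=(B+t_n)^{-1},\qquad a=R\mathbf Y=n^{-\theta}\alpha,$$
and $\mathbf Y=\mathbf f+\mathbf e$ with $e_i=\sigma(X_i)\xi_i$. For a random matrix $M$, let $|||M|||^2=n^{-1}\mathbb E\|M\|_F^2$.

For $g(z)=\int e^{\mathrm i\omega\cdot z}\tilde g(\omega)\,d\omega$, let $\|g\|_n^2=\int|\tilde g|^2/S_n$. This is at most $\|g\|_{H^s}^2=\int(1+|\omega|^2)^s|\tilde g|^2$. The minimum-norm property of kernel interpolation states that
$$y^\top Ay\le\|g\|_n^2\quad\text{whenever } g(Z_i)=y_i\text{ for all }i. \tag{1}$$
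The same property gives $\mathbf f^\top\mathbf K^{-1}\mathbf f\le C$. Hence, by the Cauchy–Schwarz inequality,
$$(R\mathbf f)_i^2\le R_{ii}\,\mathbf f^\top R\mathbf f\le Cn^{-\theta}R_{ii}. \tag{2}$$

### B.1 Approximation by blocks

Spectra of kernel matrices at this scale were studied in [1]. Here the limiting spectral density is not integrable at the origin, so we first remove the low frequencies by a rank argument.

For $\delta>0$, let $b_\delta(z)=\int_{|\omega|>\delta}e^{\mathrm i\omega\cdot z}|\omega|^{-2s}d\omega$, a bounded function in $L^2$. Partition $\mathbb R^d$ into cubes of side $L$. Set $B^{\delta,L}_{ij}=b_\delta(Z_i-Z_j)$ if $Z_i$ and $Z_j$ share a cube, and $0$ otherwise. This matrix is positive semidefinite. For $\pi=(\delta,L,\eta)\in(0,\infty)^3$, put
$$G_\pi=(B^{\delta,L}+\eta)^{-1},\qquad \mathrm{err}(\pi)=\eta^{-2}\delta^d+\eta^{-4}\int b_\delta(z)^2\min(1,|z|/L)\,dz .$$

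**Lemma 1.** *We have $\limsup_n|||(B+\eta)^{-1}-G_\pi|||^2\le C\,\mathrm{err}(\pi)$, with $C$ independent of $\pi$.*

*Proof.* Split $B=B^{\rm lo}+B^{\rm hi}$ according to whether $|\omega|\le\delta$. Let $p=\lceil e^2\sqrt d\,\delta n^{1/d}\rceil$. Let $\Pi$ be the orthogonal projection onto the vectors $(Q(Z_i))_i$, where $Q$ is a polynomial of degree less than $p$. Its rank is at most $p^d$.

For $|\omega|\le\delta$, Taylor's formula approximates each $e^{\mathrm i\omega\cdot Z_i}$ by such a polynomial with error at most $(p/e^2)^p/p!\le e^{-p}$. The positive semidefinite matrix $M_0=(I-\Pi)B^{\rm lo}(I-\Pi)$ therefore has trace at most $ne^{-2p}\int S_n=Cn^{1+\theta}e^{-2p}$, which tends to $0$.

The matrix $B^{\rm lo}-M_0$ has rank at most $2p^d$. So does $(B+\eta)^{-1}-(B^{\rm hi}+M_0+\eta)^{-1}$, whose operator norm is at most $1/\eta$. This accounts for the first term of $\mathrm{err}(\pi)$.

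For positive semidefinite $M,M'$, we have $\|(M+\eta)^{-1}-(M'+\eta)^{-1}\|_F\le\eta^{-2}\|M-M'\|_F$. We may thus discard $M_0$. Next, for any function $g$,
$$|||(g(Z_i-Z_j))_{ij}|||^2\le g(0)^2+C\int g^2 .$$
Since $S_n\to|\omega|^{-2s}$ in $L^1\cap L^2$ on $\{|\omega|>\delta\}$, we may replace $B^{\rm hi}$ with $(b_\delta(Z_i-Z_j))_{ij}$. Finally, for large $n$, the points $Z_1$ and $Z_1+z$ lie in different cubes with probability at most $C\min(1,|z|/L)$. Deleting the entries between different cubes gives the second term. ∎

### B.2 Small eigenvalues

Fix a smooth function $\chi$ that equals $1$ on $\{|z|\le1/8\}$ and is supported in $\{|z|<1/4\}$. If the balls with centers $z_j$ and radii $\ell_j/4$ are disjoint, and $\ell_j\le1$, then
$$\Big\|\sum_jy_j\,\chi\big((\cdot-z_j)/\ell_j\big)\Big\|_{H^s}^2\le C\sum_jy_j^2\,\ell_j^{\,d-2s}. \tag{3}$$
For integer orders $s\ge0$, this follows from scaling and disjointness of the supports. Other orders follow by interpolation between weighted $L^2$ spaces [16]. Such bump functions are used in [2, 12].

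**Lemma 2.** *There is a diagonal matrix $D\succeq A$, depending symmetrically on the design, such that $\sup_n\mathbb ED_1^q<\infty$ for $0<q<d/(2\min(\nu,1))$. If $\nu\le1$, one may take $D_i=C\rho_i^{-2\nu}$.*

*Proof.* For $\nu\le1$, use (1) and (3) with $\ell_i=\rho_i$, together with $\mathbb P(\rho_1\le r)\le Cr^d$.

For $\nu>1$, let $J_i=\{j\ne i:r_{ij}\le1\}$ and
$$g_i(z)=\chi(z-Z_i)\prod_{j\in J_i}\Big(1-\frac{(z-Z_i)\cdot(Z_j-Z_i)}{r_{ij}^2}\Big).$$
Then $g_i(Z_j)=\mathbf 1\{i=j\}$. Fix an integer $m\ge s$. Leibniz's rule gives $\|g_i\|_{H^m}\le C\prod_{j\in J_i}(C/r_{ij})$. Moreover, $g_i$ and $g_j$ are orthogonal in $H^m$ when $r_{ij}>1$. Hence
$$\Big\|\sum_iy_ig_i\Big\|_{H^m}^2\le\sum_i(1+|J_i|)\,y_i^2\,\|g_i\|_{H^m}^2 .$$
Since $1+|J_i|\le2^{|J_i|}$, (1) allows $D_i=C\prod_{j\in J_i}(Cr_{ij}^{-2})$. Conditioning on $Z_1$ gives
$$\mathbb ED_1^q\le C\Big(1+\frac Cn\int_{|z|\le1}|z|^{-2q}dz\Big)^{n-1},$$
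which is bounded when $2q<d$. ∎

### B.3 Diagonal entries

For $t\ge0$, define $v(t)=1/[(B+t)^{-1}]_{11}-t$. The Schur complement formula gives
$$v(t)=\min_{w\in\mathbb R^{n-1}}\{I(w)+t|w|^2\},\qquad I(w)=\int\Big|e^{\mathrm i\omega\cdot Z_1}-\sum_{j\ge2}w_je^{\mathrm i\omega\cdot Z_j}\Big|^2S_n(\omega)\,d\omega. \tag{4}$$

**Lemma 3.** *(a) Every moment of $v(t)$ is bounded uniformly in $n$ and in $t$ in a bounded set.*

*(b) As $t\to\infty$, we have $\limsup_n\mathbb Ev(t)=o(t)$ and $\liminf_n\mathbb Ev(t)\to\infty$.*

*Proof.* We use local polynomial reproduction, as in [17]. Fix an integer $p\ge\nu$ and nodes in the open unit cube that are unisolvent for polynomials of degree $p$. By continuity, they have small disjoint neighborhoods such that any choice of one point in each is unisolvent, with uniformly bounded Lagrange polynomials on the cube.

For an integer $h\le n^{1/d}$, scale this configuration by $h$ and place it in $n^{1/d}\mathcal C$ so that the cube contains $Z_1$. With probability at least $1-Ce^{-ch^d}$, every neighborhood contains some $Z_j$ with $j\ge2$. The Lagrange weights at $Z_1$ then satisfy $\sum_j|w_j|\le C$, and Taylor's formula gives
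$$I(w)\le C\int\min\big(1,(h|\omega|)^{2p+2}\big)|\omega|^{-2s}d\omega=Ch^{2\nu}.$$
Use the first successful $h$. If there is none, use $w=0$, for which $I(0)=Cn^\theta$. This proves (a).

Now split $Z_2,\dots,Z_n$ into $J$ groups of nearly equal size. Apply the construction to each group and average the $J$ weight vectors. Since $I$ is convex and the supports are disjoint, $\mathbb Ev(t)\le C_J+Ct/J$. This gives the first claim of (b).

For the second claim, take $g=\chi((\cdot-Z_1)/h)$ with $1\le h\le n^{1/d}$, so that $\|g\|_n^2\le Ch^{-2\nu}$. Apply the Cauchy–Schwarz inequality to $1=[g(Z_1)-\sum_jw_jg(Z_j)]+\sum_jw_jg(Z_j)$, with $w$ optimal in (4). This yields
$$1\le v(t)\Big(\|g\|_n^2+t^{-1}\sum_{j\ge2}g(Z_j)^2\Big).$$
Jensen's inequality gives $\mathbb Ev(t)\ge c/(h^{-2\nu}+h^d/t)$. Take $h=t^{1/(2s)}$. ∎

## C Proofs of Theorem 1 and of Propositions 2 and 3

All three results follow from a local law for the pairs $W_i=(a_i,R_{ii})$.

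**Proposition 4.** *Grant Assumptions 1 and 2. Let $t_n\to t<\infty$, with $t>0$ or $d>2\min(\nu,1)$. There are probability measures $\Lambda_t$ on $\mathbb R\times(0,\infty)$, depending only on $(d,\nu,t)$, with the following property. For $F$ bounded and Lipschitz, set*
$$\bar F(x)=\int F\big(\sigma(x)\mu(x)^\theta p,\ \mu(x)^\theta q\big)\,\Lambda_{t\mu(x)^\theta}(dp,dq).$$
*Then, for every bounded measurable $g$,*
$$\frac1k\sum_{i\in\mathcal N(X)}F(W_i)\xrightarrow{\ \mathbb P\ }\bar F(X),\qquad \mathbb E[F(W_1)g(X_1)]\to\mathbb E[\bar F(X)g(X)]. \tag{5}$$
*The same holds for $F(p,q)=p^2$ and for $F(p,q)=p^2/q^2$, provided that $F(W_1)$ is uniformly integrable in $n$.*

*Proof.* Call a sequence $\pi_m=(\delta_m,L_m,\eta_m)$ *$t$-admissible* if $\eta_m\to t$ and $\mathrm{err}(\pi_m)\to0$. Such sequences exist: choose $\eta_m$, then $\delta_m$, then $L_m$. Fix one, and set $W_i^m=((G_{\pi_m}\mathbf e)_i,(G_{\pi_m})_{ii})$.

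• **Step 1.** We show that
$$\lim_m\limsup_n\mathbb E\min(1,|W_1-W_1^m|)=0. \tag{6}$$
The signal is negligible by (2), since $R_{11}\le D_1$. For a matrix $M$ depending symmetrically on the design, $\mathbb E[(M\mathbf e)_1^2+M_{11}^2]\le C|||M|||^2$. Lemma 1 therefore handles $(B+\eta_m)^{-1}-G_{\pi_m}$.

It remains to treat $\Delta=R-(B+\eta_m)^{-1}$. If $t>0$, its operator norm is at most $|t_n-\eta_m|/(t_n\eta_m)$. If $t=0$, Lemma 7 applies with $M=A$ as soon as $t_n\le\eta_m$. It gives
$$\mathbb E\big[(\Delta\mathbf e)_1^2/D_1+\Delta_{11}\big]\le C\,\mathbb E[D_1\min(1,\eta_mD_1)].$$
By Lemma 2, $D_1$ is bounded in $L^q$ for some $q>1$. Thus $D_1$ is tight and the right-hand side tends to $0$ uniformly in $n$. This proves (6).

• **Step 2.** We prove (5) for the block variables, with $\pi=\pi_m$ fixed. In $[0,L]^d$, take a uniform point, indexed by $0$, and an independent Poisson process of intensity $u$. Give these points independent standard normal marks $\xi$, and form $G_\pi$ on them. Let $\Lambda_{\pi,u}$ be the law of $((G_\pi\xi)_0,(G_\pi)_{00})$, and set $\bar F_m(x)=\int F(\sigma(x)p,q)\,d\Lambda_{\pi,\mu(x)}$.

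Fix an interior point $x$ of $\mathcal C$. For a cube $Q$ of the partition, $T_Q=\sum_{Z_i\in Q}F(W_i^m)$ depends only on the marked points in $Q$, and its moments are bounded in $n$. Consider two distinct cubes within distance $o(n^{1/d})$ of $n^{1/d}x$. After translation, their contents converge in total variation to independent Poisson processes of intensity $\mu(x)$, and $\sigma$ converges uniformly to $\sigma(x)$ on them. Hence, uniformly over such cubes,
$$\mathbb ET_Q\to\mu(x)L^d\bar F_m(x),\qquad \mathrm{Cov}(T_Q,T_{Q'})\to0 .$$

Sum $T_Q$ over the cubes contained in the ball with center $n^{1/d}x$ and volume $k/\mu(x)$. By Chebyshev's inequality, this sum divided by $k$ converges in probability to $\bar F_m(x)$. The ball contains $k+o_{\mathbb P}(k)$ points, of which $o_{\mathbb P}(k)$ lie outside these cubes. The indices involved thus differ from $\mathcal N(x)$ by $o_{\mathbb P}(k)$ elements. This gives the first limit in (5), with $W^m$ and $\bar F_m$ in place of $W$ and $\bar F$.

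Summing $\mathbb ET_Q$ over all cubes gives the second limit for continuous $g$, by dominated convergence. General $g$ follow by approximation in $L^1$.

• **Step 3.** We identify the limit in $m$. Consider the *reference model* $\mu=\sigma=1$, $f^*=0$, $t_n=t$. By Steps 1 and 2, the bounded Lipschitz distance between the law of $W_1$ and $\Lambda_{\pi_m,1}$ vanishes as $n\to\infty$ and then $m\to\infty$. Both sequences of laws are therefore Cauchy, with a common limit $\Lambda_t$. This limit does not depend on the admissible sequence. By Lemma 3(a), it gives no mass to $\{q=0\}$.

A change of variables gives $b_\delta(u^{-1/d}z)=u^{-\theta}b_{\delta u^{-1/d}}(z)$. Hence $\Lambda_{\pi,u}$ is the image of $\Lambda_{\pi',1}$ under multiplication by $u^\theta$, where
$$\pi'=(\delta u^{-1/d},\,Lu^{1/d},\,\eta u^\theta).$$
Passing from $\pi$ to $\pi'$ multiplies each term of $\mathrm{err}$ by a power of $u$. So $(\pi'_m)$ is $tu^\theta$-admissible, and $\bar F_m\to\bar F$ pointwise. Together with (6), Step 2 and Lemma 5, this proves (5).

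• **Step 4.** For the two unbounded functions, use $F_M=\min(p^2,M)$ and $F_M=\min(p^2,M)/\max(q,1/M)^2$. These are bounded and Lipschitz, and they increase to $F$. By Lemma 3(a) and uniform integrability, $\sup_n\mathbb E(F-F_M)(W_1)\to0$. We conclude by Lemma 5 and monotone convergence. ∎

Define
$$\Phi(t)=\int p^2\,d\Lambda_t,\qquad\Psi(t)=\int p^2q^{-2}\,d\Lambda_t .$$

**Proof of Theorem 1.** Given the design, $(R\mathbf e)_1$ is centered Gaussian with variance at most $C(R^2)_{11}$. For $q\ge2$, Jensen's inequality gives $(R^2)_{11}^{q/2}\le(R^q)_{11}$. Monotonicity of eigenvalues gives
$$\mathbb E(R^q)_{11}=n^{-1}\mathbb E\operatorname{tr}R^q\le\min(t_n^{-q},\mathbb ED_1^q).$$
By Assumption 3, Lemma 2 and (2), the variable $a_1$ is bounded in $L^q$ for some $q>2$. Proposition 4 with $F=p^2$ yields the stated convergence.

In the reference model, $\Phi(t)=\lim\mathbb E(R^2)_{11}$ is finite. It is positive by Lemma 3(a), because $(R^2)_{11}\ge R_{11}^2$.

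Monotonicity is obvious for $t=0$. For $t>0$, let $\varrho$ be a subsequential weak limit on $[0,\infty]$ of the expected empirical spectral distribution of $B$ in the reference model. Then
$$t^2\Phi(t)=\int\Big(\frac t{t+\lambda}\Big)^2\varrho(d\lambda).$$
Lemma 2 gives $\varrho(\{0\})=0$, and $\Phi>0$ then gives $\varrho((0,\infty))>0$. So $t^2\Phi(t)$ is continuous and strictly increasing. Replacing $t$ with $tu^\theta$ ends the proof. ∎

**Proof of Proposition 2.** By Hölder's inequality and Lemma 3(a), $(a_1/R_{11})^2$ is uniformly integrable. The variable $a_1/R_{11}$ is the leave-one-out residual of the first observation. Hence $(X,Y-\hat f(X))$ has the law of $(X_1,a_1/R_{11})$ for a sample of size $n+1$ with ridge $\tau_n$. Uniform integrability allows us to replace the acceptance event with $\{X\in\mathcal A_\varepsilon(V)\}$. The second limit in (5) then gives the formula.

We turn to the properties of $\Psi$, in the reference model. Let $b$ be the first column of $B$ without its first entry, and let $B'$ be $B$ without its first row and column. The minimizer in (4) is $w(t)=(B'+t)^{-1}b$, and
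$$v'(t)=|w(t)|^2,\qquad\Psi(t)=1+\lim_n\mathbb E|w(t)|^2 .$$
Diagonalizing $B'$ gives, for $t>0$,
$$\mathbb E|w(t)|^2=\int\Big(\frac{1+\lambda}{t+\lambda}\Big)^2\kappa_n(d\lambda),$$
where the positive measure $\kappa_n$ has bounded mass $\mathbb E|w(1)|^2$. Passing to a subsequential limit on $[0,\infty]$, we obtain the same representation for $\Psi-1$. On $(0,\infty)$, this function is therefore either strictly decreasing or equal to a constant $c_0\ge0$.

In the second case, $\mathbb E[v(t)-v(1)]\to c_0(t-1)$ for every $t>1$. Lemma 3(b) excludes both $c_0>0$ and $c_0=0$. ∎

**Proof of Proposition 3.** By Proposition 4 and the previous proof, we only need uniform integrability of $(a_1/R_{11})^2$ when $\tau_n=0$, $\nu<1$ and $d>2\nu$. Here $1/R_{11}=v:=v(0)$. The signal is controlled by (2) and Lemma 3(a). The noise is conditionally Gaussian, with variance at most a constant times
$$v^2(A^2)_{11}=v^2D_1\sum_jp_{1j}D_j,\qquad p_{ij}=\frac{A_{ij}^2}{D_iD_j}.$$
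Since $\|D^{-1/2}AD^{-1/2}\|\le1$, the symmetric matrix $(p_{ij})$ has row sums at most $1$. Jensen's inequality and exchangeability give $\mathbb E(\sum_jp_{1j}D_j)^q\le\mathbb ED_1^q$, which is bounded for some $q>1$.

If $\rho_1<1$, putting weight $1$ on the nearest neighbor in (4) gives $v\le C\rho_1^{2\nu}$. So in all cases $v^2D_1\le C(v+v^2)$, which has bounded moments of every order. Hölder's inequality concludes. ∎

## D Proof of Theorem 2

Let $c_\nu=\int|1-e^{\mathrm i\omega_1}|^2|\omega|^{-2s}d\omega$, which is finite because $\nu<1$. Call a pair $\{i,j\}$ *tight* if $r_{ij}\le10^{-2}$ and no other point lies within $\sqrt{r_{ij}}$ of its midpoint. Tight pairs are disjoint. Define the symmetric matrix $P$ by
$$y^\top Py=\sum_{\{i,j\}\text{ tight}}\frac{(y_i-y_j)^2}{c_\nu r_{ij}^{2\nu}}.$$
Let $\ell_i=\sqrt{r_{ij}}$ if $i$ belongs to a tight pair $\{i,j\}$, and $\ell_i=\rho_i$ otherwise. The matrix $D'=\mathrm{diag}(\ell_i^{-2\nu})$ commutes with $P$. We take $D_i=C\rho_i^{-2\nu}$ with $C$ large enough that $A\preceq D$ and $P\preceq D$.

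Suppose $\ell_1\le r\le10^{-2}$. Then either $Z_1$ has a neighbor within $r^2$, or it has one within $r$ and a second within $2\sqrt r$. This has probability at most $Cr^{3d/2}$. Since $1/\theta=2\beta$, we obtain
$$\mathbb P(D_1>y)\le Cy^{-2\beta},\qquad\mathbb P(D'_1>y)\le Cy^{-3\beta}. \tag{7}$$

**Lemma 4.** *For every $\gamma\in(0,1)$, there is $C_\gamma\ge1$ such that $A\preceq(1+\gamma)P+C_\gamma D'$.*

*Proof.* Write $|g|_s^2=\int|\omega|^{2s}|\tilde g|^2$, and fix a unit vector $u$. The functional $g\mapsto g(u/2)-g(-u/2)$ has squared norm $c_\nu$ for $|\cdot|_s$. Fourier transforms of functions in $C_c^\infty$ are dense in $L^2(|\omega|^{2s}d\omega)$. Taking real and odd parts, we find $\varphi\in C_c^\infty$ with
$$\varphi(\pm u/2)=\pm1/2,\qquad|\varphi|_s^2\le(1+\gamma)/c_\nu .$$

For a tight pair $p=\{i,j\}$ with length $r_p$ and midpoint $z_p$, let $\varphi_p$ be the copy of $\varphi$ under a similarity sending $\pm u/2$ to $Z_i,Z_j$. Choose $r_\gamma>0$ so that $\varphi_p$ is supported within $\sqrt{r_p}/4$ of $z_p$ whenever $r_p\le r_\gamma$. Call these pairs *short*.

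Define *sites* as follows. A short pair gives the site $z_p$, with scale $\sqrt{r_p}$. Every remaining point gives the site $Z_i$, with scale $\rho_i\ge\min(1,\sqrt{r_\gamma})\,\ell_i$. By tightness, the distance between two sites is at least $0.9$ times the larger of their scales. The balls centered at the sites, with radius a quarter of the scale, are thus disjoint.

Given $y$, let $g_1=\sum_{p\text{ short}}(y_i-y_j)\varphi_p$. Let $g_2$ be the sum of bumps in (3) over the sites, with height $(y_i+y_j)/2$ at a short pair and $y_i$ at a single point. Then $g_1+g_2$ interpolates $y$, and $\|g_2\|_n^2\le C_\gamma\,y^\top D'y$. Since $1/S_n\le(1+\gamma)|\omega|^{2s}+C_\gamma$ and $D'\succeq I$, we also have
$$\|g_1\|_n^2\le(1+\gamma)|g_1|_s^2+C_\gamma\,y^\top D'y .$$

By scaling, the diagonal terms of $|g_1|_s^2$ add up to at most $(1+\gamma)y^\top Py$. Away from the origin, the Fourier transform of $|\omega|^{2s}$ is a multiple, possibly zero, of $|z|^{-d-2s}$. Hence
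$$|\langle\varphi_p,\varphi_{p'}\rangle_s|\le C_\gamma\, r_p^d\,r_{p'}^d\,|z_p-z_{p'}|^{-d-2s}\qquad(p\ne p').$$
Comparing the sum with an integral over the disjoint balls gives
$$\sum_{p'\ne p}|\langle\varphi_p,\varphi_{p'}\rangle_s|\le C_\gamma r_p^d\int_{|z|>\sqrt{r_p}/4}|z|^{-d-2s}dz\le C_\gamma r_p^{-\nu}.$$
So the cross terms add up to at most $C_\gamma\,y^\top D'y$. We conclude from (1) and $\|g_1+g_2\|_n^2\le(1+\gamma)\|g_1\|_n^2+(1+1/\gamma)\|g_2\|_n^2$, after renaming $\gamma$. ∎

Set $m_k=k^{1/\beta}$ if $\beta<1$, and $m_k=k\log k$ if $\beta=1$. Let $p_0=\min(1,5\beta/4)$, so that $k^{1/p_0}=o(m_k)$.

• **Step 1.** We show that
$$\sum_{i\in\mathcal N(X)}\big(a_i-(P\mathbf e)_i\big)^2=o_{\mathbb P}(m_k). \tag{8}$$
By (7) and Lemma 5, $\max_{i\in\mathcal N(X)}D_i=O_{\mathbb P}(k^\theta)$. By (2), the signal contributes $O_{\mathbb P}(k^{1+\theta}n^{-\theta})=o_{\mathbb P}(k)$.

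Suppose first that $d>2\nu$, that is, $\beta>1/2$. Fix $\lambda\ge1$, and let $\eta=1/(\lambda k^\theta)$ and $h(x)=x/(1+\eta x)$. Decompose
$$A-P=[A-h(A)]-[P-h(P)]+[h(A)-h(P)].$$
Let $\Delta$ be either of the first two brackets. Apply Lemmas 5 and 7 to $(\Delta\mathbf e)_i^2/D_i$, and then use (7). For large $k$,
$$\sum_{i\in\mathcal N(X)}(\Delta\mathbf e)_i^2=O_{\mathbb P}\big(k^{1+\theta}\,\mathbb E[D_1\min(1,\eta D_1)]\big)=O_{\mathbb P}(\lambda^{1-2\beta}m_k), \tag{9}$$
with constants independent of $\lambda$.

We turn to the third bracket. Each tight pair gives a unit eigenvector $u_p$ of $P$, with entries $\pm1/\sqrt2$ on the pair and eigenvalue $\lambda_p=2/(c_\nu r_p^{2\nu})$. Since $S_n\le|\omega|^{-2s}$, we have $u_p^\top Bu_p\le1/\lambda_p$. As $h(A)=(B+\eta)^{-1}$, Jensen's inequality gives $u_p^\top h(A)u_p\ge h(\lambda_p)$. Thus $\operatorname{tr}(h(A)h(P))\ge\|h(P)\|_F^2$, and
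$$\|h(A)-h(P)\|_F^2\le\|h(A)\|_F^2-\|h(P)\|_F^2 .$$
The function $h$ is increasing and concave with $h(0)=0$, and $P$ commutes with $D'$. Lemma 4 and monotonicity of eigenvalues therefore give $\|h(A)\|_F\le(1+\gamma)\|h(P)\|_F+C_\gamma\|h(D')\|_F$. It follows that
$$|||h(A)-h(P)|||^2\le C\gamma\,\mathbb Eh(D_1)^2+C_\gamma\,\mathbb Eh(D_1')^2 .$$
For fixed $\lambda$, (7) gives $k\,\mathbb Eh(D_1)^2=O(m_k)$ and $k\,\mathbb Eh(D_1')^2=o(m_k)$. Since $\gamma$ is arbitrary, Lemma 5 shows that the third bracket contributes $o_{\mathbb P}(m_k)$. Letting $\lambda\to\infty$ in (9) proves (8).

If $d=2\nu$, then $d=1$, $K(x)=\pi e^{-|x|}$ and $c_\nu=2\pi$. The inverse of this Ornstein–Uhlenbeck covariance matrix is tridiagonal. Writing $j\sim i$ for adjacent points on the line,
$$(A\mathbf e)_i=\sum_{j\sim i}\frac{e_i-e_j}{2\pi n\sinh(r_{ij}/n)}+O(|e_i|/n).$$
We have $|1/\sinh x-1/x|\le1$, and a non-tight gap next to $i$ is at least $\ell_i/2$. Hence
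$$|((A-P)\mathbf e)_i|\le CD_i'\Big(|e_i|+\sum_{j\sim i}|e_j|\Big).$$
By (7), this variable has a bounded moment of order $2p_0=5/4$. Lemma 5 and the subadditivity of $x\mapsto x^{p_0}$ bound the sum of its squares over $\mathcal N(X)$ by $O_{\mathbb P}(k^{1/p_0})$. This proves (8) in this case too.

• **Step 2.** We find the limit of a sum over close pairs. Stable limits for sums of inverse distances are known, see [5]. We give the argument for the marked version needed here.

Fix an interior point $x$ and $b>0$. Let $\mathcal B_b$ be the ball with center $n^{1/d}x$ and volume $bk/\mu(x)$. Set $U_b=\sum_{i<j}H_{ij}$, where
$$H_{ij}=\frac{2(e_i-e_j)^2}{c_\nu^2\,r_{ij}^{4\nu}}\;\mathbf 1\{Z_i,Z_j\in\mathcal B_b,\ r_{ij}\le10^{-2}\}.$$
Condition on the marks and integrate over the positions. By continuity of $\mu$ and $\sigma$, as $n,y\to\infty$,
$$\binom n2\mathbb P(H_{12}>y)=(1+o(1))\,c_1bk\,\mu(x)\sigma(x)^{2\beta}y^{-\beta}=(1+o(1))\,c_1bk\,\big(V(x)/y\big)^\beta, \tag{10}$$
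with $c_1=c_1(d,\nu)>0$. In the same way, for all $y,y'>0$,
$$n^2\,\mathbb P(H_{12}>y)\le Ck(1+y)^{-\beta},\qquad n^3\,\mathbb P(H_{12}>y,H_{13}>y')\le Ck(1+y)^{-\beta}(1+y')^{-\beta}. \tag{11}$$

Let $\beta<1$. By (10), (11) and Lemma 8, the points $H_{ij}/m_k$ converge to a Poisson process on $(0,\infty)$ whose mean number of points above $y$ is $c_1b(V(x)/y)^\beta$. By (11), the points below $\delta$ have expected sum at most $C\delta^{1-\beta}$. Hence $U_b/m_k$ converges in distribution to the sum of the Poisson points, which has the law of $cb^{1/\beta}V(x)S$. For $x\ne x'$, the two balls are eventually disjoint. Applying Lemma 8 on two copies of $(0,\infty)$ shows that the convergence is joint, with independent limits.

Let $\beta=1$. By (11), with probability tending to $1$ no $H_{ij}$ exceeds $k\sqrt{\log k}$. After truncation at this level, (10) shows that the sum has mean $(1+o(1))c_1bV(x)k\log k$. By (11), its variance is at most $C(k^2\sqrt{\log k}+k\log^2k)$. Hence $U_b/m_k\to c_1bV(x)$ in probability.

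• **Step 3.** We return to the nearest neighbors. Given its position, a pair of length $r\le10^{-2}$ fails to be tight with probability at most $Cr^{d/2}$. The expected number of non-tight pairs with $H_{ij}>y$ is thus at most $Ck(1+y)^{-3\beta/2}$. The sum of their $p_0$-th powers has expectation $O(k)$, so these pairs contribute $o_{\mathbb P}(m_k)$ to $U_b$.

Let $b<1<b'$. With probability tending to $1$, all points of $\mathcal B_b$ are indexed by $\mathcal N(x)$. Likewise, all points indexed by $\mathcal N(x)$ lie in $\mathcal B_{b'}$, together with their partners in tight pairs. Therefore
$$U_b-o_{\mathbb P}(m_k)\le\sum_{i\in\mathcal N(x)}(P\mathbf e)_i^2\le U_{b'}$$
with probability tending to $1$. Let $b,b'\to1$, integrate over $x$, and use (8). Since $\sum_{i\in\mathcal N(X)}a_i^2=kn^{-2\theta}\hat V(X)$, we obtain both stated limits. They hold jointly at two independent test points, with independent limits, so Lemma 6 completes the proof. ∎

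## E Technical tools

**Lemma 5.** *Let $u_1,\dots,u_n\ge0$ be identically distributed functions of the labeled sample. Then, uniformly in $y>0$,*
$$\mathbb P\Big(\frac1k\sum_{i\in\mathcal N(X)}u_i>y\Big)\le\frac{C\,\mathbb Eu_1}{y}+o(1).$$

*Proof.* With probability tending to $1$, the $k$ nearest neighbors of $X$ lie within $C(k/n)^{1/d}$ of $X$. Given the sample, $X$ lies this close to a given $X_i$ with probability at most $Ck/n$. Apply Markov's inequality. ∎

**Lemma 6.** *Let $X,X'$ be independent test points and $c_n>0$. Suppose that $(c_n\hat V(X),c_n\hat V(X'))$ converges in distribution to two independent copies of a variable with continuous distribution function $F_0$. Then $\hat F(\hat V(X))-F_0(c_n\hat V(X))\to0$ in probability.*

*Proof.* For each $y$, the mean of $\hat F(y/c_n)$ tends to $F_0(y)$ and its variance tends to $0$. Monotonicity and the continuity of $F_0$ make this convergence uniform in $y$. ∎

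**Lemma 7.** *Let $D$ be positive and diagonal, $0\preceq M\preceq D$, and $0\preceq\Delta\preceq M-M(I+\eta M)^{-1}$ with $\eta>0$. Then*
$$\sum_i(\Delta^2)_{ii}/D_i\le\operatorname{tr}\Delta\le\sum_iD_i\min(1,\eta D_i).$$

*Proof.* Since $\Delta\preceq D$, we have $\Delta^{1/2}D^{-1}\Delta^{1/2}\preceq I$, which gives the first inequality. The second follows from monotonicity of eigenvalues, because $x\mapsto\eta x^2/(1+\eta x)$ is increasing. ∎

The last tool is the Poisson limit theorem of [15], combined with Kallenberg's criterion [13, Proposition 3.22].

**Lemma 8.** *For each $n$, let $T_{ij}$ be a symmetric function of the $i$th and $j$th of $n$ i.i.d. variables. Let $\mathcal E$ be a finite disjoint union of copies of $(0,\infty)$, and let $\kappa$ be a locally finite measure on $\mathcal E$ without atoms. Suppose that, for every relatively compact finite union of intervals $J\subset\mathcal E$,*
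$$\binom n2\mathbb P(T_{12}\in J)\to\kappa(J),\qquad n^3\,\mathbb P(T_{12}\in J,\ T_{13}\in J)\to0 .$$
*Then the points $(T_{ij})_{i<j}$ lying in $\mathcal E$ converge in distribution to a Poisson process with intensity $\kappa$.*
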